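# Learning to Rank Image Tags in Polynomial Time With Limited Training Examples and Anti-Concentrated Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— A linear model that ranks $m$ tags from $d$ image features has $dm$ parameters, but only about $r(d+m)$ if its matrix has rank $r$. Rank-constrained risk minimization exploits this but has no known efficient implementation, and the guarantees for its trace norm relaxation depend on a margin or a norm bound. We show that neither a margin nor a norm bound is needed when the features are standardized and anti-concentrated, as isotropic log-concave features are. If a rank-$r$ matrix orders the tags correctly and each image has between $k$ and $m/2$ tags, then $O(r(d+m/k)\log(dm)/\varepsilon^{10})$ images suffice to reach expected pairwise ranking loss $\varepsilon$, in time polynomial in all parameters. The learned ranker is nonlinear. The result follows from a general bound that also allows missing tags and a small fraction of wrong ones. Two lower bounds mark its limits. Under the hypotheses of the general bound, statistical query algorithms with polynomially many queries need nearly $dm$ samples to put the correct tag first, already at rank six (for polynomially related $d$ and $m$). For arbitrary features, assuming subexponential hardness of learning with errors, nearly linearly many images do not let any polynomial-time algorithm beat a random ranking at polylogarithmic rank.**

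***Index Terms*— Tag ranking, low-rank, sample complexity, anti-concentration, matrix multiplicative weights.**

## I. Introduction

Image annotation often involves a large vocabulary and few annotated images. Feng, Feng, and Jin [1] proposed two remedies. The first is to rank the tags instead of deciding on each of them. The second is to collect the linear predictors of the $m$ tags into a matrix $W\in\mathbb R^{d\times m}$ of low rank $r$. Their analysis indicates that about $r(d+m)$ images suffice. However, it concerns the minimizer of a nonconvex problem, whereas their algorithm solves a trace norm relaxation. It remains to be decided whether an efficient algorithm can learn from so few images.

Bounds for the relaxation do not settle this, because low rank gives no control on the margin. One might hope to obtain a margin from well-behaved features, but there are two obstacles. First, the tag vectors may form nested clusters whose diameters differ by arbitrarily large factors, so no single scaling of $W$ suits all pairs of tags. Second, the relevant tags depend on the image. Their scores may be almost tied with those of many irrelevant tags, even though each fixed pair of tags is rarely tied.

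We overcome both obstacles by comparing a tag with two reference tags and dividing by the perimeter of the triangle formed by their three vectors. This comparison has mean zero whenever the three tags are drawn independently from one distribution. It has a fixed positive margin whenever the first tag outscores the two references and these are not nearly tied *with each other*. No gap between the relevant tag and its competitors is needed. Our results are as follows.

- **Efficient ranking (Theorem 1 and Corollary 1).** Suppose that the features have bounded second moments and that two random tags are rarely almost tied. Then a polynomial-time algorithm competes with every rank-$r$ matrix of sufficiently small loss. At fixed accuracy and tie parameters it needs $O(r(d+m/k)\log(dm))$ images with $k$ tags each. This can be fewer images than there are tags.
- **Deciding is harder than ranking (Theorem 2).** Under the same hypotheses, and for polynomially related $d$ and $m$, efficient statistical query algorithms need nearly $dm$ samples to identify the correct tag at rank six.
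- **Some condition on the features is needed (Theorem 3).** Without the condition on ties, and assuming subexponential hardness of learning with errors (LWE), no polynomial-time algorithm attains the rate suggested in [1].

Section II discusses earlier work. Section III presents the algorithm and its analysis, Section IV proves the lower bounds, and Section V concludes.

## II. Related Work

### A. Low-Rank Annotation and Ranking

Low-rank tag models are widely used [1], [2]. Counting sign patterns gives margin-free sample bounds of order $r(d+m)$, up to logarithms [3], [4], but these bounds come without efficient algorithms. Trace norm methods are efficient, and their guarantees depend on the norm of the predictor [5], [6] or on a bound on the scores in a parametric choice model [7]. Efficient algorithms for shared linear representations, such as [8], treat tasks that each have their own labeled inputs. Fotakis et al. [9] learn linear label rankings under Gaussian features without a margin. They observe complete rankings and do not exploit low rank. We are not aware of a published polynomial-time guarantee of order $r(d+m)$ for learning from assigned tags that holds for all rank-$r$ matrices, even under Gaussian features.

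Our algorithm uses several known ideas. Its update is the matrix exponentiated gradient method [10] with a second-order correction [11]. The embedding of a rectangular matrix in a positive semidefinite one follows [12]. Self-play with an antisymmetric comparison appears in dueling bandits [13]. Predicting so that the current test cannot gain is the principle of defensive forecasting [14]. The new ingredient is the three-tag comparison of Lemma 1, which makes these tools applicable without a margin.

### B. Computational Lower Bounds

Daniely, Linial, and Shalev-Shwartz [15] proved a tradeoff between samples and time for a natural agnostic learning problem. Theorem 3 uses their method of testing a learner on the unseen part of a table. It also uses the idea, from the hardness of agnostic halfspace learning [16], [17], of approximating a hard function by a polynomial outside a rare set. Our addition is to absorb that rare set into the tag vectors, which makes the problem noise-free. Theorem 2 is stated in the model of [18]. It uses a hidden Gaussian subspace as in [19] and a moment argument related to [20].

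## III. Tag Ranking Without a Margin

We first state the main theorem and prove the identity behind it. We then give the algorithm, prove the theorem, and apply it to the pairwise ranking loss. Vector norms are Euclidean unless marked otherwise, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Running times count operations on real numbers, including symmetric eigendecompositions.

### A. A Framework Based on Triples of Tags

Examples $(\mathbf x,\mathbf y)$ are drawn independently from an unknown distribution. The image is $\mathbf x\in\mathbb R^d$. Its annotation $\mathbf y\in\mathbb R^m$ satisfies

$$0\le y_j\le 1/k,\qquad \textstyle\sum_j y_j\le 1. \tag{1}$$

The main example is the uniform distribution on at least $k$ assigned tags.

Fix $\alpha\in(0,1]$. The *shortlist* of a score vector $F\in\mathbb R^m$ is

$$\operatorname{Top}(F)=\{j:\ |\{i:F_i\ge F_j\}|<\alpha m\}.$$

It contains fewer than $\alpha m$ tags. We measure a ranker $F(\cdot)$ by

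$$\operatorname{miss}(F)=\mathrm E\sum_j y_j\,I\big(j\notin\operatorname{Top}(F(\mathbf x))\big).$$

In the main example this is one minus the average recall of the shortlist.

For $W=[\mathbf w_1,\ldots,\mathbf w_m]$, write $s_j=\mathbf w_j^\top\mathbf x$ and $\Delta_{ab}=\|\mathbf w_a-\mathbf w_b\|$. The *tie rate* of $W$ is

$$\tau_\gamma(W)=\Pr\big(|s_a-s_b|<\gamma\Delta_{ab}\big),$$

where $a$ and $b$ are uniform tags, independent of each other and of $\mathbf x$. It does not involve the annotation. The *loss* of $W$ is

$$\nu(W)=\mathrm E\,\frac1m\sum_{j,a}y_j\,\ell_{ja},\qquad 
\ell_{ja}=I(s_a\ge s_j)\Big(1+\frac{s_a-s_j}{\Delta_{ja}}\Big),$$

with $0/0=0$. A correctly ordered pair costs nothing, however small its gap.

**Theorem 1.** *Suppose that $\mathrm E[\mathbf x\mathbf x^\top]\preceq I$ and that (1) holds with $1\le k\le\alpha m$. Let $\Lambda=1+\ln(m^2(d+m+1))$ and $n\ge 8(d+m/k)\Lambda/\alpha^3$. Given $n$ examples, Algorithm 1 returns a ranker $\widehat F$ such that, for every $r\ge1$, every $W$ of rank at most $r$, and every $\gamma\in(0,1]$,*

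$$\mathrm E\operatorname{miss}(\widehat F)\le \alpha+\frac{39}{\alpha\gamma}\sqrt{\frac{r(d+m/k)\Lambda}{n}}+\frac{3\,\tau_\gamma(W)}{2\alpha^2}+\frac{6\,\nu(W)}{\alpha\gamma}. \tag{2}$$

*Training and prediction take time polynomial in $d$, $m$, $n$, and $1/\alpha$. The algorithm is not given $r$ or $\gamma$.*

Fix $W$ and $\gamma$, and put $\mathbf z=(\mathbf x,1)$. For tags $j,a,b$ let $P=\Delta_{ja}+\Delta_{jb}+\Delta_{ab}$, and define

$$H(j,a,b)=\frac\gamma3+\frac{2s_j-s_a-s_b-\gamma\Delta_{ab}}{P}, \tag{3}$$

with $H(j,a,b)=0$ if $P=0$.

**Lemma 1.** *The following hold for every $\mathbf x$.*

*(i) For every probability vector $\mathbf p$, we have $\sum_{j,a,b}p_jp_ap_bH(j,a,b)=0$.*

*(ii) For all $j,a,b$,*
$$H(j,a,b)\ge\frac\gamma3-\frac\gamma2\, I\big(|s_a-s_b|<\gamma\Delta_{ab}\big)-\ell_{ja}-\ell_{jb}.$$

*(iii) For each pair $a,b$ there is a matrix $V^*_{ab}\in\mathbb R^{(d+1)\times m}$, not depending on $\mathbf x$, with $H(j,a,b)=(V_{ab}^{*\top}\mathbf z)_j$. Its columns have norm at most $\sqrt2$ and lie in $\operatorname{col}(W)\oplus\mathbb R$.*

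*Proof:* The perimeter $P$ is symmetric in the three tags. Over the three cyclic shifts of $(j,a,b)$, the numerators in (3) sum to $-\gamma P$. Hence

$$H(j,a,b)+H(a,b,j)+H(b,j,a)=0,$$

which gives (i).

For (ii), note that $\Delta_{ab}\le P/2$ by the triangle inequality. Suppose first that $s_j>\max(s_a,s_b)$. Then $P>0$ and $2s_j-s_a-s_b\ge|s_a-s_b|$. The fraction in (3) is therefore nonnegative if $|s_a-s_b|\ge\gamma\Delta_{ab}$, and it is at least $-\gamma/2$ in any case.

Suppose next that $s_j\le\max(s_a,s_b)$, so that one of the indicators in $\ell_{ja},\ell_{jb}$ equals one. If $P=0$, the right side of (ii) is negative. If $P>0$, the fraction in (3) is at least

$$-\frac\gamma2-\frac{(s_a-s_j)_+}{\Delta_{ja}}-\frac{(s_b-s_j)_+}{\Delta_{jb}}\ \ge\ -\ell_{ja}-\ell_{jb}.$$

For (iii), take the $j$th column to be zero if $P=0$, and otherwise

$$\Big(\frac{2\mathbf w_j-\mathbf w_a-\mathbf w_b}{P},\ \frac\gamma3-\frac{\gamma\Delta_{ab}}{P}\Big).$$

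Each of its two parts has norm at most one. ∎

### B. Optimization

Lemma 1 provides a bounded low-rank model for every pair of reference tags. Part (ii) is useful only if the references are drawn from a distribution that is not too concentrated. We therefore restrict this distribution to

$$\mathcal P=\Big\{\mathbf p:\ 0\le p_j\le\frac1{\alpha m},\ \sum_jp_j=1\Big\}.$$

Every $\mathbf p\in\mathcal P$ satisfies $\|\mathbf p\|^2\le1/(\alpha m)$. For each image, the algorithm finds distributions in $\mathcal P$ that, on average and under its current models, no tag outside the shortlist can beat. If an assigned tag is missed, the current models thus fail where the models $V^*_{ab}$ tend to succeed. This gives a direction in which to update them.

**Algorithm 1** Tag Ranking With Pairs of Reference Tags

**Input:** $n$ examples and the parameters $\alpha$, $k$.

**Initialize:** Set
$$\eta=\alpha m^2(mk/d)^{1/4}\sqrt{\Lambda/n},\qquad T=\lceil 8\eta^2n^2d/\alpha\rceil.$$
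For each ordered pair $a,b$, let $S_{ab}$ be the zero matrix of order $d+1+m$. At all times, $V_{ab}$ denotes the upper right $(d+1)\times m$ block of $\exp(S_{ab})$, and $\Psi=\sum_{a,b}\operatorname{tr}\exp(S_{ab})$.

**To rank the tags of an image $\mathbf x$:**

1. Let $f(\mathbf p)=\sum_{a,b}p_ap_bV_{ab}^\top\mathbf z$ and $B=\|\mathbf z\|\Psi$.
2. Let $\mathbf p^1$ be uniform. For $t<T$, let $\mathbf p^{t+1}$ be the Euclidean projection of $\mathbf p^t+f(\mathbf p^t)/(B\sqrt T)$ onto $\mathcal P$.
3. Return $F=\frac1T\sum_{t=1}^T f(\mathbf p^t)$.

**For each training example $(\mathbf x,\mathbf y)$:**

4. Rank its tags. Set $c_j=y_j$ if $j\notin\operatorname{Top}(F)$ and $\|\mathbf x\|^2\le d/\alpha$, and set $c_j=0$ otherwise. Let $\mu=\sum_jc_j$.
5. For every pair $a,b$, compute
$$\mathbf g_{ab}=\frac1T\sum_{t=1}^Tp^t_ap^t_b(\mathbf c-\mu\mathbf p^t),\qquad 
\Gamma_{ab}=\begin{pmatrix}0&\mathbf z\mathbf g_{ab}^\top\\ \mathbf g_{ab}\mathbf z^\top&0\end{pmatrix},$$
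and add $\eta\Gamma_{ab}-\eta^2\Gamma_{ab}^2$ to $S_{ab}$.

**Output:** The ranker held at the start of a uniformly random training round.

*Proof of Theorem 1:* The proof has three steps. We first bound the eigenvalues of the matrices $S_{ab}$. We deduce that the models of Lemma 1 gain little on the updates. Finally we show that missed tags make them gain.

Write $\rho=\sqrt d+\sqrt{m/k}$, so that $2(dm/k)^{1/4}\le\rho\le\sqrt{2(d+m/k)}$. Since $\mathbf c$ and $\mu\mathbf p$ are nonnegative and $k\le\alpha m$, every $\mathbf p\in\mathcal P$ satisfies

$$\|\mathbf c-\mu\mathbf p\|^2\le\|\mathbf c\|^2+\|\mathbf p\|^2\le\frac2k,\qquad \|\mathbf c-\mu\mathbf p\|_1\le2. \tag{4}$$

*1) Step 1:* Rounds with $\|\mathbf x\|^2>d/\alpha$ change nothing. In any other round $\|\mathbf z\|^2\le2d/\alpha$, and so

$$\eta\|\Gamma_{ab}\|_{\rm op}=\eta\|\mathbf z\|\|\mathbf g_{ab}\|\le\frac{\eta\sqrt{2d/\alpha}\sqrt{2/k}}{(\alpha m)^2}\le\rho\sqrt{\frac{\Lambda}{\alpha^3n}}\le\frac12 .$$

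We have $e^{u-u^2}\le1+u$ for $|u|\le1/2$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$. Together these show that the round increases $\Psi$ by at most

$$\eta\sum_{a,b}\langle e^{S_{ab}},\Gamma_{ab}\rangle=2\eta\sum_{a,b}\mathbf z^\top V_{ab}\mathbf g_{ab}=2\eta\sum_jc_j(F_j-\bar f), \tag{5}$$

where $\bar f=\frac1T\sum_t\langle\mathbf p^t,f(\mathbf p^t)\rangle$.

Since $\|V_{ab}\|_{\rm op}\le\Psi$, we have $\|f(\mathbf p)\|\le B$ on $\mathcal P$. We now apply the usual analysis of projected gradient steps [21]. For $\mathbf p\in\mathcal P$, projection does not increase the distance to $\mathbf p$, so

$$\|\mathbf p^{t+1}-\mathbf p\|^2\le\|\mathbf p^t-\mathbf p\|^2-\frac{2\langle\mathbf p-\mathbf p^t,f(\mathbf p^t)\rangle}{B\sqrt T}+\frac1T .$$

Here $\mathbf p^{T+1}$ is defined by the same rule. Summing over $t$ and using $\|\mathbf p^1-\mathbf p\|\le1$ gives $\langle\mathbf p,F\rangle\le\bar f+B/\sqrt T$.

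If $c_j>0$, then at least $\alpha m$ tags have score at least $F_j$. The uniform distribution on these tags lies in $\mathcal P$, so $F_j\le\bar f+B/\sqrt T$. Hence (5) is at most $2\eta\|\mathbf z\|\Psi/\sqrt T\le\Psi/n$.

Initially $\Psi=m^2(d+m+1)$. After $n$ rounds we therefore have $\Psi\le e^\Lambda$, and

$$\lambda_{\max}(S_{ab})\le\Lambda\quad\text{for all }a,b. \tag{6}$$

*2) Step 2:* Let $Q$ be the orthogonal projector onto $\operatorname{col}(W)\oplus\mathbb R$, and let $\sigma=(mdk)^{1/4}/\sqrt r$. Define

$$X_{ab}=\begin{pmatrix}\sigma Q&V^*_{ab}\\ V_{ab}^{*\top}&V_{ab}^{*\top}V^*_{ab}/\sigma\end{pmatrix}.$$

Because $QV^*_{ab}=V^*_{ab}$, this is the Gram matrix of the columns of $[\sqrt\sigma Q,\ V^*_{ab}/\sqrt\sigma]$. It is thus positive semidefinite, and its trace is at most $2(\sigma r+m/\sigma)$. By (6), the final matrices satisfy

$$\sum_{a,b}\langle X_{ab},S_{ab}\rangle\le2m^2\Lambda(\sigma r+m/\sigma). \tag{7}$$

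Call $G=\sum_{a,b}\mathbf z^\top V^*_{ab}\mathbf g_{ab}$ the *gain* of a round. The round contributes $2\eta G-\eta^2\sum_{a,b}\langle X_{ab},\Gamma_{ab}^2\rangle$ to the left side of (7). The matrix $\Gamma_{ab}^2$ is block diagonal, and

$$\langle X_{ab},\Gamma_{ab}^2\rangle=\sigma\|Q\mathbf z\|^2\|\mathbf g_{ab}\|^2+\|\mathbf z\|^2\|V^*_{ab}\mathbf g_{ab}\|^2/\sigma .$$

On $\mathcal P$ we have $\sum_{a,b}(p_ap_b)^2=\|\mathbf p\|^4\le(\alpha m)^{-2}$. By convexity, (4), and the bound on the columns of $V^*_{ab}$,

$$\sum_{a,b}\|\mathbf g_{ab}\|^2\le\frac{2}{k(\alpha m)^2},\qquad\sum_{a,b}\|V^*_{ab}\mathbf g_{ab}\|^2\le\frac{8}{(\alpha m)^2}.$$

Also $\mathrm E\|Q\mathbf z\|^2\le r+1\le2r$ and $\mathrm E\|\mathbf z\|^2\le2d$. Consequently

$$\mathrm E\sum_{a,b}\langle X_{ab},\Gamma_{ab}^2\rangle\le\frac{16}{(\alpha m)^2}\Big(\frac{\sigma r}k+\frac d\sigma\Big).$$

The choice of $\sigma$ gives

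$$\frac{\sigma r}k+\frac d\sigma=\rho\sqrt r\Big(\frac d{mk}\Big)^{1/4},\qquad \sigma r+\frac m\sigma=\rho\sqrt r\Big(\frac{mk}d\Big)^{1/4}.$$

Let $\bar G$ be the average gain over the $n$ rounds. Taking expectations in (7) and substituting $\eta$, we obtain

$$\mathrm E\bar G\le\frac{8\eta}{(\alpha m)^2}\Big(\frac{\sigma r}k+\frac d\sigma\Big)+\frac{m^2\Lambda}{\eta n}\Big(\sigma r+\frac m\sigma\Big)=\frac{9\rho}{\alpha}\sqrt{\frac{r\Lambda}n}. \tag{8}$$

*3) Step 3:* By Lemma 1(iii),

$$G=\frac1T\sum_t\sum_{j,a,b}(c_j-\mu p^t_j)\,p^t_ap^t_b\,H(j,a,b).$$

The terms containing $\mu p_j^t$ sum to zero by Lemma 1(i). To the other terms we apply Lemma 1(ii), together with $c_j\le y_j$, $\mu\le1$, and $p^t_a\le1/(\alpha m)$. This gives

$$G\ge\frac{\gamma\mu}3-\frac{\gamma}{2(\alpha m)^2}\sum_{a,b}I\big(|s_a-s_b|<\gamma\Delta_{ab}\big)-\frac2{\alpha m}\sum_{j,a}y_j\ell_{ja}.$$

The last two terms do not depend on the state of the algorithm. Let $\bar\mu$ be the average of $\mu$ over the rounds. Taking expectations and using (8),

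$$\mathrm E\bar\mu\le\frac{27\rho}{\alpha\gamma}\sqrt{\frac{r\Lambda}n}+\frac{3\,\tau_\gamma(W)}{2\alpha^2}+\frac{6\,\nu(W)}{\alpha\gamma}.$$

Each example is independent of the ranker that processes it. Markov's inequality gives $\Pr(\|\mathbf x\|^2>d/\alpha)\le\alpha$. Hence $\mathrm E\operatorname{miss}(\widehat F)\le\alpha+\mathrm E\bar\mu$, and (2) follows from $27\sqrt2<39$.

Each round uses $m^2$ matrix exponentials and $T$ projections onto $\mathcal P$. A projection is computed by sorting and thresholding, so the running time is polynomial. ∎

### C. Image Annotation and Tag Ranking

We call the features *$L$-anti-concentrated*, for $L\ge1$, if $\mathrm E[\mathbf x\mathbf x^\top]\preceq I$ and

$$\Pr(|\mathbf u^\top\mathbf x|<\gamma)\le L\gamma\quad\text{for all unit vectors }\mathbf u\text{ and all }\gamma>0 .$$

In that case $\tau_\gamma(W)\le L\gamma$ for *every* $W$. Isotropic log-concave features qualify with $L=2$, because their one-dimensional marginals have density at most one [22]. Smoothed features also qualify. If $\mathbf x_0$ is arbitrary with $\mathrm E[\mathbf x_0\mathbf x_0^\top]\preceq I$, $\mathbf g$ is an independent standard Gaussian, and $0<\delta\le1$, then $(\mathbf x_0+\delta\mathbf g)/\sqrt2$ has $L=2/\delta$.

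For an image with tag set $Y$, the *pairwise ranking loss* of $F$ is the fraction of pairs $j\in Y$, $i\notin Y$ with $F_j\le F_i$.

**Corollary 1.** *Let the features be $L$-anti-concentrated, and let $k\le|Y|\le m/2$ with $k\ge1$. Suppose that a matrix of rank at most $r\le d$ almost surely scores the tags in $Y$ strictly above all others. For $\varepsilon\in(0,1/2)$, an algorithm running in time polynomial in $d$, $m$, $L$, and $1/\varepsilon$ attains expected pairwise ranking loss at most $\varepsilon$ from*

$$n=O\big(L^2\,r\,(d+m/k)\log(dm)/\varepsilon^{10}\big)$$

*images.*

*Proof:* It suffices to obtain loss $O(\varepsilon)$. Set

$$\alpha=\varepsilon,\qquad\gamma=\varepsilon^3/L,\qquad\beta=\varepsilon^2\gamma/\sqrt r,\qquad n=\lceil8r(d+m/k)\Lambda/(\varepsilon^4\gamma^2)\rceil.$$

Call an image *sparse* if $|Y|\le\beta m$, and *dense* otherwise.

Run Algorithm 1 with $\mathbf y$ uniform on $Y$ for sparse images and $\mathbf y=0$ for dense ones. If $k>\beta m$, there are no sparse images and we use an empty shortlist instead. For $j\in Y$, the term $\ell_{ja}$ vanishes unless $a\in Y$. It is at most $1+\|\mathbf x_W\|$, where $\mathbf x_W$ is the projection of $\mathbf x$ onto $\operatorname{col}(W)$. Thus $\nu(W)\le2\beta\sqrt r$, and all four terms of (2) are $O(\varepsilon)$.

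Next use linear programming to find any matrix $W'$, of any rank, that orders all training images correctly. For fixed $j,i$, the events $\{j\in Y,\ i\notin Y,\ \mathbf w^\top\mathbf x\le0\}$, indexed by $\mathbf w$, have VC dimension at most $d$. By the bound for consistent hypotheses [23], the expected probability that $W'$ errs on this pair is $O(d\log n/n)$. A dense image has at least $\beta m^2/2$ pairs. Dense images therefore contribute $O(d\log n/(\beta n))=O(\varepsilon)$ to the expected loss of $W'$.

The final ranker places the shortlist first and orders the other tags by $W'$. At most a $2\varepsilon$ fraction of the irrelevant tags lie in the shortlist. A misordered pair whose irrelevant tag is outside the shortlist has its relevant tag outside as well, and is misordered by $W'$. Such pairs contribute $O(\varepsilon)$ on sparse images by (2), and $O(\varepsilon)$ on dense images by the preceding paragraph. ∎

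Theorem 1 also covers the noisy and incomplete annotations left for future work in [1]. Suppose that $W$ orders the truly relevant tags correctly and that each image has at most $\beta m$ of them. Let $\mathbf y$ be any annotation satisfying (1) whose expected mass on irrelevant tags is $\omega$. The bound on $\ell_{ja}$ above and the Cauchy–Schwarz inequality give

$$\nu(W)\le2\sqrt r\,(\beta+\sqrt\omega).$$

Which tags are omitted or wrong may depend arbitrarily on the image. Bound (2) then concerns the observed tags. If these form a uniformly random subset of the relevant tags, it concerns the relevant tags as well.

## IV. Limits of Efficient Tag Ranking

Theorem 1 produces a shortlist, and it requires a small tie rate. We now show that neither restriction can simply be removed.

### A. Placing the Correct Tag First

A statistical query algorithm accesses the data through the oracle $\mathrm{VSTAT}(n)$ of [18]. A query is a function of one example with values in $[0,1]$. If its mean is $p$, the oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. This models an average over $n$ images.

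**Theorem 2.** *There are constants $c,C>0$ with the following property. Let $d\ge3$ and $m\ge2$, let $t$ be even with $2\le t\le cd/\ln(dm)$, and let $1\le n\le c\,dm/t^2$. For every algorithm making at most $q$ queries to $\mathrm{VSTAT}(n)$, there are a distribution with $d+4$ features, $2m$ tags, and one tag per image, and a valid oracle for it, such that:*

*(i) $\mathrm E[\mathbf x\mathbf x^\top]\preceq I$;*

*(ii) a matrix $W$ of rank at most six almost surely scores the assigned tag strictly highest, and $\tau_\gamma(W)\le C(\sqrt\gamma+1/m)$ for all $\gamma$;*

*(iii) the algorithm predicts the assigned tag with probability at most $\frac12+n^{-1/2}+(q+1)2^{-t}$.*

For polynomially related $d,m$ and polynomial $q$, we may take $t=O(\log(dm))$. Accuracy $0.51$ then requires $n=\Omega(dm/\log^2(dm))$. In the construction, two candidate tags can be read off each image, and all the difficulty lies in deciding between them.

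*Proof: 1) Step 1:* We construct the distribution. The secret $\omega$ consists of a uniformly random $d\times2$ matrix $U$ with orthonormal columns and independent uniform angles $\phi_1,\ldots,\phi_m,\psi_1,\ldots,\psi_m$. For $\mathbf g\in\mathbb R^d$ write $U^\top\mathbf g=R\,\mathbf e(\theta)$, where $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. Let $\zeta=(dm)^{-1/2}$.

There are $m$ left tags and $m$ right tags. Under the reference distribution $\mathcal D_0$, the indices $j,l$ are uniform, $\mathbf g$ is standard Gaussian, and $y$ is a uniform sign, all independent. The image is

$$\mathbf x=\tfrac12\big(\mathbf g,\ \mathbf e(2\pi j/m),\ \mathbf e(2\pi l/m)\big).$$

Its tag is left tag $j$ if $y=1$ and right tag $l$ otherwise.

Under $\mathcal D_\omega$, we condition on $u=\theta-(\phi_j+\psi_l)/2$ being within $\zeta$ of a multiple of $\pi$. We let $y$ be the sign of

$$\cos(\theta-\phi_j)-\cos(\theta-\psi_l)=-2\sin u\,\sin\frac{\psi_l-\phi_j}2 .$$

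The distribution in the theorem is $\mathcal D_\omega$ conditioned further on $R\le R_0$. We choose $R_0$ so large that this changes it by at most $1/(2n)$ in total variation.

Since $\mathrm E[\mathbf g\mathbf g^\top]\preceq2I$, claim (i) holds. With $M=\max(1,R_0)m^2$, give left tag $a$ and right tag $a$ the vectors

$$\big(U\mathbf e(\phi_a),\ M\mathbf e(2\pi a/m),\ 0\big),\qquad\big(U\mathbf e(\psi_a),\ 0,\ M\mathbf e(2\pi a/m)\big).$$

These span at most six dimensions. As $M(1-\cos(2\pi/m))>2R_0$, the two candidates outscore all other tags, and $y$ names the higher one. All distances between tag vectors are at most $3M$. Given the image and one tag, a near tie with a second tag therefore forces the cosine multiplying $M$ in its score into an interval of length $O(\gamma+m^{-2})$. This happens for an $O(\sqrt\gamma+1/m)$ fraction of the tags, which proves (ii).

*2) Step 2:* We bound the correlation between two secrets. Let

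$$K(u)=\frac\pi{2\zeta}I\big(\operatorname{dist}(u,\pi\mathbb Z)\le\zeta\big),\qquad J(u)=K(u)\operatorname{sign}(\sin u).$$

The density of $\mathcal D_\omega$ with respect to $\mathcal D_0$ is $\mathcal L_\omega=K(u)\pm yJ(u)$, where the sign depends only on $\omega,j,l$. The Fourier coefficients satisfy $\widehat K_0=1$, $|\widehat K_p|\le1$, and $\widehat K_p=0$ for odd $p$. Since $J$ is odd and $|\sin pu|\le|p|\zeta$ on its support, $|\widehat J_p|\le|p|\zeta$.

For an independent secret $\omega'$, put $\chi=\mathrm E_0[\mathcal L_\omega\mathcal L_{\omega'}]-1$ and $\lambda=\|U^\top U'\|_{\rm op}$. We use the following property of Hermite expansions [24, Ch. 4]. Let $Z,Z'$ be jointly Gaussian standard vectors whose cross-covariance has norm $\lambda$. If $h$ is orthogonal to all polynomials of degree below $p$, then $|\mathrm E\,h(Z)h'(Z')|\le\lambda^p\|h\|_2\|h'\|_2$ for every $h'$.

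The function $e^{ip\theta}$ is orthogonal to all polynomials of degree below $|p|$. Hence $|\mathrm E_0\,e^{ip\theta+ip'\theta'}|\le\lambda^{\max(|p|,|p'|)}$. This expectation is zero if exactly one of $p,p'$ is zero. For $\lambda\le1/2$, expanding $K$ and $J$ and averaging over $y,j,l$ gives

$$|\chi|\le\lambda^2\sum_{p,p'\text{ even, nonzero}}2^{2-\max(|p|,|p'|)}|A_{pp'}||B_{pp'}|+O(\zeta^2).$$

Here $A_{pp'}=\frac1m\sum_je^{-i(p\phi_j+p'\phi'_j)/2}$, and $B_{pp'}$ is defined in the same way from $\psi,\psi'$.

Each of these is an average of $m$ independent uniform phases, so its $L^t$ norm is $O(\sqrt{t/m})$. Each entry of $U^\top U'$ is distributed as a coordinate of a random unit vector. Thus $\|\lambda^2\|_t=O(t/d)$ and $\Pr(\lambda>1/2)\le8e^{-d/32}$. The variables $A_{pp'}$, $B_{pp'}$, and $\lambda$ are independent, and $|\chi|\le\pi/\zeta$ always. For small $c$, Minkowski's inequality yields

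$$\|\chi\|_t\le O\Big(\frac{t^2}{dm}\Big)+\frac\pi\zeta\big(8e^{-d/32}\big)^{1/t}=O\Big(\frac{t^2}{dm}\Big),$$

and hence $\|\chi\|_t\le1/(32n)$.

*3) Step 3:* Fix a query $h$ with mean $p_0$ and variance $v$ under $\mathcal D_0$. Let $Z_\omega=\mathrm E_0[(\mathcal L_\omega-1)(h-p_0)]$. By the Cauchy–Schwarz inequality on $t$ independent examples,

$$\mathrm E_\omega Z_\omega^t=\big\langle\mathrm E_\omega(\mathcal L_\omega-1)^{\otimes t},(h-p_0)^{\otimes t}\big\rangle\le(\|\chi\|_t\,v)^{t/2}.$$

So $Z_\omega^2\le v/(8n)$ except with probability $2^{-t}$.

In that case $p_0$ is a valid answer. To see this, let $p$ be the true mean and $e=|p-p_0|$, and suppose $e>1/n$. Then $e\le2|Z_\omega|$. Since $v\le p_0(1-p_0)\le p(1-p)+e$,

$$e^2\le\frac v{2n}\le\frac{p(1-p)}{2n}+\frac{e^2}2 ,$$

which gives $e^2\le p(1-p)/n$.

Let the oracle return $p_0$ whenever this is valid. Fix the coins of the algorithm and consider its run on the answers $p_0$. Treat the correctness of the resulting predictor as one more query. Its mean under $\mathcal D_0$ is at most $1/2$. A union bound over the $q+1$ queries proves (iii) on average over $\omega$ and the coins, and hence for some $\omega$. ∎

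### B. Arbitrary Features

We use a subexponential form of LWE [25] with binary secrets [26].

**Assumption LWE($\kappa$).** There are an odd modulus $q=q(N)$ with $100\le q\le N^{O(1)}$ and a distribution of integer errors $|e|\le q/100$ with the following property. Let $\mathbf s\in\{0,1\}^N$ be uniform. Every algorithm running in time $2^{O(N^\kappa)}$ has advantage $o(1)$ in distinguishing independent samples $(\mathbf a,\mathbf a^\top\mathbf s+e)$, with $\mathbf a$ uniform in $\mathbb Z_q^N$, from uniform samples in $\mathbb Z_q^{N+1}$.

**Theorem 3.** *Assume LWE($\kappa$) for some $\kappa\in(1/2,1)$, and let $0<\theta<2-1/\kappa$. Let $d=m$ run through the powers of two. For every polynomial-time learner using at most $m\exp((\ln m)^\theta)$ images, there are distributions with $\|\mathbf x\|\le1$ and one tag per image such that:*

*(i) a matrix of rank $O(\log^3m)$ always scores the assigned tag strictly highest;*

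*(ii) the expected pairwise ranking loss of the learner is at least $1/2-o(1)$.*

The factor $\exp((\ln m)^\theta)$ exceeds every power of $r\log m$ for $r=O(\log^3m)$. Under the assumption, Corollary 1 therefore has no distribution-free version, even with a larger power of $r$.

*Proof: 1) Step 1:* We build a table of images from the samples. Let $m=2^{\lceil N^\kappa\rceil}$, choose $\beta$ with $\kappa\theta<\beta<2\kappa-1$, and put

$$h=N^{(1+\beta)/2},\qquad t=\lceil\ln m\rceil,\qquad r_1=100t,\qquad r_2=Ct^3,$$

where $C$ is a large integer. Give each tag $j$ a uniform code $\mathbf c_j\in\{\pm1\}^{r_1}$. By Hoeffding's inequality, with probability $1-o(1)$ the codes of any two different tags have inner product at most $r_1/4$.

To encrypt a sign, take a fresh sample $(\mathbf a,b)$ and add $\lfloor q/2\rfloor$ to $b$ if the sign is negative. Represent all residues in $(-q/2,q/2)$, and consider the real number $\xi=(b-\mathbf a^\top\mathbf s)/q$. For LWE samples, $\cos(2\pi\xi)$ is within $0.05$ of the sign.

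Call the ciphertext *bad* if $|\mathbf a^\top\mathbf s|>hq$. Given $\mathbf s$, this has probability at most $2\exp(-2N^\beta)$, independently for each ciphertext. A Taylor polynomial of degree $O(h)$ approximates $\cos(2\pi\xi)$ within $0.05$ on $|\xi|\le h+1$. This polynomial is a linear function of the monomials in $(\mathbf a,b)/q$, with a coefficient vector $\mathbf u$ that depends only on $\mathbf s$. There are $N^{O(h)}=m^{o(1)}$ such monomials.

The table has $m\lfloor\exp(N^\beta)\rfloor\le m^2$ images, with independent uniform tags. For image $i$, encrypt the $r_1$ entries of the code of its tag. Let $\Phi_i$ be the matrix whose rows list the monomials of these ciphertexts. Let $G_i$ be an independent $r_2\times r_1$ matrix with uniform entries $\pm r_2^{-1/2}$. The features of image $i$ are the entries of $\Phi_i$ and $G_i\Phi_i$, padded with zeros to dimension $m$. A common rescaling, which we omit below, ensures $\|\mathbf x\|\le1$.

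*2) Step 2:* We show that for LWE samples the table satisfies (i) with probability $1-o(1)$. Let $\mathbf v_i=\Phi_i\mathbf u$, and call an image bad if one of its ciphertexts is bad. The expected number of bad images with a given tag is at most one. So, except with probability $m/t!=o(1)$, no tag has more than $t$ of them. With probability $1-o(1)$, every image also has a ciphertext that is not bad, and then $\mathbf v_i\ne0$.

Put $\mathbf h_i=G_i\mathbf v_i/\|\mathbf v_i\|$. Given the $\mathbf v_i$, the entries of all the vectors $\sqrt{r_2}\,\mathbf h_i$ are independent, centered, and sub-Gaussian with variance one. By Bernstein's inequality and a union bound, with probability $1-o(1)$,

$$\|\mathbf h_i\|^2\ge\tfrac12,\qquad|\mathbf h_i^\top\mathbf h_{i'}|\le\frac1{100t}\quad\text{for all }i\ne i'.$$

Let $\mathbf b_j$ be $8\sqrt{r_1}$ times the sum of $\mathbf h_i$ over the bad images with tag $j$. Define the score of tag $j$ on image $i$ as

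$$\mathbf c_j^\top\Phi_i\mathbf u+\mathbf b_j^\top G_i\Phi_i\mathbf u=\mathbf c_j^\top\mathbf v_i+\|\mathbf v_i\|\,\mathbf b_j^\top\mathbf h_i .$$

This is linear in the features and in $(\mathbf c_j,\mathbf b_j)$, so its matrix has rank at most $r_1+r_2$. Images other than $i$ contribute at most $0.08\sqrt{r_1}\|\mathbf v_i\|$ in absolute value to any score on image $i$. There are two cases.

- If image $i$ is not bad, each entry of $\mathbf v_i$ is within $0.1$ of the code of its tag. That tag scores at least $0.81r_1$, and every other tag scores at most $0.44r_1$.
- If image $i$ is bad, its tag scores at least $(4-1.08)\sqrt{r_1}\|\mathbf v_i\|$, and every other tag scores at most $1.08\sqrt{r_1}\|\mathbf v_i\|$.

*3) Step 3:* Draw the training images and one test image independently and uniformly from the table, and run the learner. Accept if a uniformly random wrong tag scores at least as high as the assigned tag of the test image. This takes time $2^{O(N^\kappa)}$, and the acceptance probability is the expected pairwise ranking loss.

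For uniform samples, the features are independent of the tags. With probability $1-o(1)$, the test entry of the table was not drawn for training. Its tag and the random wrong tag are then exchangeable given all that the learner sees. The test thus accepts with probability at least $1/2-o(1)$. By the assumption, the same holds for LWE samples. By Step 2, the uniform distribution on some table satisfies both (i) and (ii). ∎

## V. Conclusion

For anti-concentrated features, low-rank tag rankings can be learned to any fixed pairwise loss in polynomial time from $O(r(d+m/k)\log(dm))$ images, with no condition on the margin or the norm of the model. The lower bounds give a computational meaning to the view of [1] that ranking is simpler than deciding. Under subexponential LWE, they also show that low rank alone does not yield this rate.

The algorithm is not yet practical. It maintains $m^2$ matrices, and its dependence on the accuracy is probably far from optimal. It remains open whether a linear ranker can be learned at the same rate, and whether log-concave features allow the correct tag to be placed first with nearly $r(d+m)$ images.

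## References

[1] S. Feng, Z. Feng, and R. Jin, "Learning to rank image tags with limited training examples," *IEEE Trans. Image Process.*, vol. 24, 2015.

[2] J. Weston, S. Bengio, and N. Usunier, "WSABIE: Scaling up to large vocabulary image annotation," in *Proc. IJCAI*, 2011.

[3] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," in *Proc. NIPS*, 2004.

[4] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman, "Metalearning with very few samples per task," in *Proc. COLT*, 2024.

[5] Y. Amit, M. Fink, N. Srebro, and S. Ullman, "Uncovering shared structures in multiclass classification," in *Proc. ICML*, 2007.

[6] H.-F. Yu, P. Jain, P. Kar, and I. S. Dhillon, "Large-scale multi-label learning with missing labels," in *Proc. ICML*, 2014.

[7] S. Negahban, S. Oh, K. K. Thekumparampil, and J. Xu, "Learning from comparisons and choices," *J. Mach. Learn. Res.*, vol. 19, 2018.

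[8] S. Ding, F. Du, and C. Fang, "Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation," arXiv:2605.00473, 2026.

[9] D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos, "Linear label ranking with bounded noise," in *Proc. NeurIPS*, 2022.

[10] K. Tsuda, G. Rätsch, and M. K. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *J. Mach. Learn. Res.*, vol. 6, 2005.

[11] J. Steinhardt and P. Liang, "Adaptivity and optimism: An improved exponentiated gradient algorithm," in *Proc. ICML*, 2014.

[12] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," in *Proc. COLT*, 2012.

[13] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi, "Contextual dueling bandits," in *Proc. COLT*, 2015.

[14] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

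[15] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," in *Proc. NIPS*, 2013.

[16] A. Daniely, "Complexity theoretic limitations on learning halfspaces," in *Proc. STOC*, 2016.

[17] S. Tiegel, "Hardness of agnostically learning halfspaces from worst-case lattice problems," in *Proc. COLT*, 2023.

[18] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, vol. 64, 2017.

[19] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[20] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," in *Proc. COLT*, 2021.

[21] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

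[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[23] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[24] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997.

[25] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, vol. 56, 2009.

[26] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé, "Classical hardness of learning with errors," in *Proc. STOC*, 2013.
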